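# When Smoothing Loses an Evolving Truth: Sharp Thresholds for Incremental Truth Discovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The incremental truth discovery method of Li et al. (KDD 2015) smooths its output with a factor $\lambda$, and then rates each source by its distance from that smoothed output. A lagging output thus discredits the sources, which increases the lag. We ask how large $\lambda$ can be before this loop runs away. We assume that the truths are independent Gaussian random walks with step variance $q$, and that $S$ sources report on every object. Their errors have bounded conditional moments and are independent of the current step.

Without decay, the answer depends on $\kappa=\theta\lambda q/(2S)$, where $\theta$ is the method's trade-off parameter. For $\kappa<1$ the mean squared error is almost surely bounded. For $\kappa>1$ it diverges with positive probability, even if every source is exact. When it diverges, its order at time $T$ is $T^{\kappa-1}$ for $\kappa<2$, $T/\log T$ (in law) for $\kappa=2$, and $T^{1+o(1)}$ for $\kappa>2$. With decay, we find the critical moment of the error and, above the corresponding threshold, a Bessel scaling limit. A one-line change to the method keeps all error moments bounded for every $\lambda$.

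**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—Data mining

## 1. INTRODUCTION

Temperatures, prices and arrival times are reported by many sources, and they keep changing. Li et al. [1] proposed DynaTD to merge such streams in one pass. Its *smoothing factor* $\lambda$ enters the previous output as a pseudo source of fixed weight. Its *decay factor* $\gamma$ discounts old evidence about the real sources.

The convergence analysis in [1] measures the sources against known truths and involves neither factor. In unsupervised use, however, the sources are measured against the smoothed output. They are all charged for its lag, while the pseudo source that causes the lag is never charged. This raises a question: *can the method come to trust its own past so much that it loses the truth for good?*

It can. Under the random walk model of Section 3.1, the onset is sharp and does not depend on the quality of the sources. It is governed by one number $\kappa$, proportional to $\lambda$ and defined in Eq. (3). Our contributions are:

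- Without decay, we prove that the error changes behavior at $\kappa=1$ and again at $\kappa=2$. Between these values its growth exponent varies continuously, and at $\kappa=2$ it obeys an explicit chi-square law (Theorem 4.3).
- With decay and $c$ objects, we show that the critical moment of the error is $c(1/\kappa-1)$. For $\kappa>1$, the expected mean squared error is asymptotically $1-1/\kappa$ times that of an output that is never updated (Theorem 4.6).
- We show that rating the sources before smoothing removes the instability (Theorem 3.1).

Section 2 describes the feedback informally. Section 3 gives the model and the repair, Section 4 the thresholds, and Section 5 some examples. Related work and conclusions follow in Sections 6 and 7.

## 2. OBSERVATIONS

This section is heuristic and is not used in the proofs. Take $\gamma=1$, and let $g$ be the total source weight divided by $\lambda$.

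**Low Weights Cause Lag.** For a small constant $g$, the output is an exponential moving average. Its mean squared lag behind a random walk is about $q/(2g)$.

**Lag Causes Low Weights.** If the mean squared error (MSE) so far is large, it dominates every source's residuals. Each weight is then about $1/(\theta\,\mathrm{MSE})$, so $g\approx S/(\theta\lambda\,\mathrm{MSE})$.

Together these say that the current squared error is about $\kappa$ times its own past average, which suggests growth like $T^{\kappa-1}$. That rate cannot persist beyond $\kappa=2$, because a constant output has expected MSE asymptotic to $qT/2$. The argument also assumes an equilibrium that the process need not reach. In Section 4.1 we replace it by an identity that holds along every path.

## 3. METHODOLOGY

### 3.1 Problem Formulation

**Input.** There are $c\ge1$ objects with truths $v_t^*\in\mathbb R^c$. At time $t\ge1$, source $s\in\{1,\dots,S\}$ reports $v_t^s=v_t^*+e_t^s$. Let $\mathcal F_t$ be the history up to time $t$, with conditional expectation $E_t$. Put
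$$\xi_t=v^*_t-v^*_{t-1},\qquad \nu_t=1+\max_s|e_t^s|,\qquad N_t=\nu_t+|\xi_t|,\qquad \nu_0=N_0=1 .$$
We assume the following throughout.

- **(A1)** $\xi_t\sim N(0,qI_c)$ with $q>0$, independently of $(\mathcal F_{t-1},e_t^1,\dots,e_t^S)$.
- **(A2)** For every $k$, $E_{t-1}\nu_t^k\le C_k$, where $C_k$ does not depend on $t$ or $\lambda$.

The sources may be exact, biased or copied from each other, and their reliability may vary with time.

**Output.** Fix $\theta,\lambda,\beta>0$, $\alpha>1$, $0<\gamma\le1$, and deterministic $v_0^*$ and $\hat v_0$. Algorithm 1 of [1], with Eqs. (11) and (12) of that paper, computes
$$\hat v_t=\frac{\sum_s w_{s,t-1}v_t^s+\lambda\hat v_{t-1}}{\sum_s w_{s,t-1}+\lambda},\qquad w_{s,t}=\frac{a_t}{b_{s,t}},\tag{1}$$
$$a_t=2\alpha-2+c\sum_{i=1}^t\gamma^{t-i},\qquad b_{s,t}=2\beta+\theta\sum_{i=1}^t\gamma^{t-i}|v_i^s-\hat v_i|^2.\tag{2}$$
Li et al. also allow past ground truth in place of $\hat v_{t-1}$. We study the version that needs none.

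**Task Definition.** Let $z_t=v_t^*-\hat v_t$, $R_T=\sum_{t=1}^T|z_t|^2$ and $\mathrm{MSE}_T=R_T/(cT)$. We seek their long-run behavior in terms of $Q=cq$ and
$$\kappa=\frac{\theta\lambda q}{2S}\cdot\frac{c}{c+(1-\gamma)(2\alpha-2)}.\tag{3}$$

Let $g_t=\sum_s w_{s,t-1}/\lambda$. Let $\eta_t$ be the average of the $e_t^s$ with weights $w_{s,t-1}$, so that $|\eta_t|\le\nu_t$. Eq. (1) becomes
$$(1+g_t)z_t=z_{t-1}+\xi_t-g_t\eta_t,\qquad\text{so}\qquad |z_t|\le\frac{|z_{t-1}|}{1+g_t}+N_t.\tag{4}$$
Since $\hat v_T$ is a convex combination of $\hat v_0$ and the reports,
$$|z_T|\le|z_0|+2\max_{t\le T}|v_t^*-v_0^*|+\max_{t\le T}\nu_t.\tag{5}$$

### 3.2 Proposed Method

To cut the loop, keep Eq. (1) as the output, but replace $\hat v_i$ in Eq. (2) by the unsmoothed weighted average of the reports at time $i$. The method still makes one pass.

**THEOREM 3.1.** *After this change, $\sup_tE|z_t|^p<\infty$ for all $p\ge1$, $\lambda>0$ and $0<\gamma\le1$.*

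PROOF. The residuals are now $e_i^s-\eta_i$, of norm at most $2\nu_i$. By Minkowski's inequality $\|b_{s,t}\|_{L^p}\le C_pa_t$, so $1/g_t$ is bounded in every $L^p$. Eq. (4) still holds and gives
$$|z_t|\le C\sum_{j=0}^tN_{t-j}\prod_{i=t-j+1}^t(1+g_i)^{-1}.$$
For $j\ge1$, let $\bar x$ be the average of the $j$ numbers $1/g_i$ in the product. By convexity of $x\mapsto1/(1+x)$, the product is at most $\exp(-j/(1+\bar x))\le2(1+\bar x)^2/j^2$. By Cauchy–Schwarz, the $j$-th term has $L^p$ norm $O(j^{-2})$, uniformly in $t$. ∎

## 4. THEORETICAL ANALYSIS

We now return to the original method, Eqs. (1) and (2).

### 4.1 Smoothing without Decay

Let $\gamma=1$. Put $\ell_T=\log R_T$, which is almost surely (a.s.) finite for $T\ge1$. The squared error removed at step $t$ is
$$J_t=|z_{t-1}+\xi_t|^2-|z_t|^2=(2g_t+g_t^2)|z_t|^2+2g_t(1+g_t)\,z_t\cdot\eta_t+g_t^2|\eta_t|^2.\tag{6}$$
Define
$$u_t=\frac{|z_t|^2}{Q(t+1)},\qquad A_T=\sum_{t=1}^T\frac{u_t}t,\qquad M_T=\sum_{t=1}^T\frac{2z_{t-1}\cdot\xi_t}{Qt},$$
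$$m_T=M_T+\sum_{t=1}^T\frac{|\xi_t|^2}{Qt}-\log T.$$
Summation by parts gives the exact identity
$$X_T:=\sum_{t=1}^T\frac{J_t}{Qt}=\log T+u_0+m_T-A_T-u_T.\tag{7}$$
The key step is to show that, while the error is large, $\kappa X_T$ has nearly the same increments as $\ell_T$.

To control the noise, let $\Gamma=\sup_{t\ge1}t^{-1}(\nu_1^2+\sum_{i=2}^tN_i^2)$. The martingale $\sum_{i\ge2}(N_i^2-E_{i-1}N_i^2)/i$ is bounded in $L^2$ conditionally on $\mathcal F_1$. Doob's inequality and summation by parts give
$$E_1\Gamma\le\nu_1^2+C,\qquad \sum_{\sigma<t\le T}N_t^2/t\le\Gamma\,(1+\log(T/\sigma))\quad(\sigma\ge1).\tag{8}$$
We also use four elementary properties.

**(P1)** A.s., $u_T=O(\log\log T)$, and hence $R_T=O(T^2\log\log T)$. This follows from Eq. (5), $\Gamma<\infty$ and the law of the iterated logarithm.

**(P2)** A.s., $m_T=o(\log T)$, and $m_T$ converges if $A_\infty<\infty$. Indeed, $m_T-M_T$ converges, and $M$ has predictable quadratic variation $\tau_T=\frac4c\sum_{t\le T}u_{t-1}/t$. By (P1), $A_T-c\tau_T/4$ converges and $\tau_T=O(\log T\log\log T)$. The martingale $M$ converges when $\tau_\infty<\infty$, and is $o(\tau_T^{2/3})$ otherwise.

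**(P3)** For $0<p<2$,
$$\sum_{t\ge n}t^{-2}|z_t|^2\,\mathbf 1\{R_t\le K(t+1)^p\}\le C_pKn^{p-2}.$$
Indeed, in a block $[j,2j)$ the selected values $|z_t|^2$ sum to at most $K(2j)^p$.

**(P4)** For $t\ge2$,
$$|z_t|^2\le R_{t-1}/(t-1)+2\sqrt{\Gamma tR_{t-1}}+\Gamma t.$$
To see this, choose $i\in[1,t)$ minimizing $|z_i|$. Sum $|z_j|^2-|z_{j-1}|^2\le2|z_{j-1}|N_j+N_j^2$ over $i<j\le t$, and apply Cauchy–Schwarz.

**LEMMA 4.1.** *Suppose $\Gamma\le\Gamma_0$ and $\lambda\ge\lambda_0>0$. For $t\ge2$ let $h_t=1/t+\sqrt{t/R_{t-1}}$. There is a constant $C$ such that, whenever $h_t\le1/C$,*
$$\Big|\frac{\kappa J_t}{Qt}-(\ell_t-\ell_{t-1})\Big|\le Ch_t\Big(\ell_t-\ell_{t-1}+\frac{N_t^2}t\Big).\tag{9}$$
*Given $\varepsilon>0$, the following holds for all sufficiently large integers $K$. If $K\le\sigma\le T$ and $R_t\ge Kt$ for $\sigma\le t<T$, then*
$$|\kappa(X_T-X_\sigma)-(\ell_T-\ell_\sigma)|\le\varepsilon\,\big(\ell_T-\ell_\sigma+\log(T/\sigma)+1\big).\tag{10}$$
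*The constants depend on the path and on $\lambda$ only through $\Gamma_0$ and $\lambda_0$.*

PROOF. The residual of source $s$ at time $i$ is $z_i+e_i^s$. The triangle inequality gives
$$\big|\sqrt{b_{s,t-1}/\theta}-\sqrt{R_{t-1}}\big|\le\sqrt{2\beta/\theta}+\sqrt{\Gamma t}.$$
So for small $h_t$,
$$w_{s,t-1}=\frac{ct}{\theta R_{t-1}}(1+O(h_t)),\qquad g_t=\frac{Qt}{2\kappa R_{t-1}}(1+O(h_t))=O(h_t^2).\tag{11}$$
Put $x_t=|z_t|^2/R_{t-1}$. We have $|z_t|N_t/R_{t-1}\le h_t(x_t+N_t^2/t)$ and $N_t^2/R_{t-1}\le h_t^2N_t^2/t$. Substituting in Eq. (6) yields
$$\kappa J_t/(Qt)=x_t+O(h_t)(x_t+N_t^2/t).$$
By (P4), $x_t=O(h_t)$, so $\ell_t-\ell_{t-1}=\log(1+x_t)=x_t(1+O(h_t))$. This proves Eq. (9).

For Eq. (10), note that $h_t\le1/K+\sqrt{2/K}$ on $(\sigma,T]$. Sum Eq. (9) and use Eq. (8). ∎

Next we show that, above the threshold, a large MSE is unlikely to come back down.

**LEMMA 4.2.** *Fix $\kappa_0>1$ and $\pi\in(0,1)$. For every sufficiently large integer $K$ there are $K'$ and $n_0$ such that, for every $\lambda$ with $\kappa\ge\kappa_0$, some event $\mathcal G$ has the following properties.*

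1. *$P(\mathcal G\mid\mathcal F_1)\ge1-\pi$ on $\{\nu_1\le1/\pi\}$.*
2. *A.s. on $\mathcal G$, if $R_n\ge K'n$ for some $n\ge n_0$, then $R_t\ge Kt$ for all $t\ge n$, and $\sup_tR_t/t=\infty$.*

PROOF. By Eq. (8), choose $\Gamma_0$ with $P(\Gamma>\Gamma_0\mid\mathcal F_1)\le\pi/2$ on $\{\nu_1\le1/\pi\}$. Choose $\varepsilon\in(0,1)$ with $\kappa_0-\varepsilon>1+\varepsilon$, and take $K$ as in Lemma 4.1. Eq. (10) bounds $\kappa(X_T-X_\sigma)$ above by a nonnegative quantity, so the bound also holds with $\kappa_0$ in place of $\kappa$. Whenever Eq. (10) applies, Eq. (7) therefore gives
$$(1+\varepsilon)(\ell_T-\ell_\sigma)\ge(\kappa_0-\varepsilon)\log\frac T\sigma-\kappa_0\big(|m_T-m_\sigma|+A_T-A_\sigma+u_T\big)-1.\tag{12}$$

By (P4), there is $\bar u=\bar u(K,\Gamma_0)$ such that $u_T\le\bar u$ whenever $T\ge2$, $R_T<KT$ and $\Gamma\le\Gamma_0$. Set $K'=K\exp(\kappa_0(3+\bar u)+1)$. By (P3), the martingale
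$$\sum_{n_0<t\le T}\mathbf 1\{R_{t-1}\le K't\}\,\frac{2z_{t-1}\cdot\xi_t+|\xi_t|^2-Q}{Qt}$$
has total conditional variance $O(K'/n_0)$. Take $n_0\ge K$ so large that it stays in $[-\frac12,\frac12]$ with conditional probability at least $1-\pi/2$. By (P3) we may also require $\sum_{t\ge n_0}(u_t/t)\mathbf 1\{R_t\le K't\}\le1$. Let $\mathcal G$ be the event that the martingale stays in this interval and $\Gamma\le\Gamma_0$. Property 1 holds.

On $\mathcal G$, suppose $R_n\ge K'n$ with $n\ge n_0$, and suppose there is a first $T>n$ with $R_T<KT$. Let $\sigma\in[n,T)$ be the last time with $R_\sigma\ge K'\sigma$. Then $|m_T-m_\sigma|\le2$, $A_T-A_\sigma\le1$ and $u_T\le\bar u$. Eq. (12) gives
$$(1+\varepsilon)\log\frac{R_T/T}{R_\sigma/\sigma}\ge\log\frac K{K'}.$$
This is impossible, since the logarithm on the left is less than $\log(K/K')<0$. So $R_t\ge Kt$ for all $t\ge n$.

If $R_t/t$ were also bounded, then $A$, $m$ and $u$ would be bounded, by (P3), (P2) and (P4). Eq. (12) with $\sigma=n$ would then force $R_T/T\to\infty$, a contradiction. ∎

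Let $\mathcal L=\{\mathrm{MSE}_T\to\infty\}$ be the event that the truth is lost.

**THEOREM 4.3.** *Assume (A1), (A2) and $\gamma=1$.*

**(a)** *If $\kappa<1$, then $\sup_T\mathrm{MSE}_T<\infty$ a.s. If $\kappa=1$, then $\mathrm{MSE}_T\le T^{o(1)}$ a.s.*

**(b)** *If $\kappa>1$, then $P(\mathcal L)>0$, and $\mathrm{MSE}_T$ is a.s. bounded off $\mathcal L$. A.s. on $\mathcal L$, every source has $w_{s,T}\sim1/(\theta\,\mathrm{MSE}_T)$. Moreover, $P(\mathcal L)\to1$ as $\lambda\to\infty$.*

**(c)** *If $1<\kappa<2$, then a.s. on $\mathcal L$, $\mathrm{MSE}_T/T^{\kappa-1}$ has a finite positive limit.*

**(d)** *If $\kappa>2$, then a.s. on $\mathcal L$, $\mathrm{MSE}_T=T^{1+o(1)}$ and*
$$\frac1{\log T}\sum_{t=1}^T\frac1t\cdot\frac{\mathrm{MSE}_t}{qt/2}\longrightarrow1-\frac2\kappa .$$

**(e)** *If $\kappa=2$, then conditionally on $\mathcal L$,*
$$\frac{cq\,T}{8\,\mathrm{MSE}_T\,\log T}\xrightarrow{d}\chi^2_{2+c/2}.$$

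By (b), on $\mathcal L$ all weights tend to zero and their ratios tend to one, however different the sources are.

**Proof of (a).** Fix a path and $\varepsilon\le1/2$, and take $K$ from Lemma 4.1. For $T\ge K$, let $\sigma$ be the smallest integer in $[K,T]$ such that $R_t\ge Kt$ for $\sigma\le t<T$. Either $\sigma=K$ or $R_{\sigma-1}<K\sigma$. By (P4), $R_\sigma/\sigma$ and $u_\sigma$ are therefore bounded independently of $T$. Eqs. (7) and (10) give, with a path-dependent constant $C$,
$$\log\frac{R_T}T\le C+4\max_{t\le T}|m_t|+\Big(\frac{\kappa+\varepsilon}{1-\varepsilon}-1\Big)_+\log T.$$
As $\varepsilon$ is arbitrary, (P2) gives $R_T\le T^{1+o(1)}$. Then $A_\infty<\infty$ by (P3), so $m$ is bounded by (P2). If $\kappa<1$, apply the display again with $\varepsilon\le(1-\kappa)/2$.

**Proof of (b).** By Lemma 4.2,
$$P\big(\sup R_t/t=\infty,\ \liminf R_t/t<K\big)\le\pi+P(\nu_1>1/\pi)\le C\pi.$$
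Let $K\to\infty$ and then $\pi\to0$. This shows that $\mathcal L=\{\sup R_t/t=\infty\}$ a.s.

For small $\pi$, the event $\{\nu_1\le1/\pi,\ |z_1|^2\ge K'n_0\}$ has positive probability, by (A1) and Eq. (4). It lies in $\mathcal F_1$ and implies $R_{n_0}\ge K'n_0$. Hence $P(\mathcal L)>0$. The claim on the weights follows from Eq. (11).

Finally, fix $\kappa_0$, $\pi$ and $K$. By Donsker's theorem there is $n\ge n_0$ with $P(\sum_{t\le n}|v_t^*-\hat v_0|^2>2K'n)\ge1-\pi$. For $t\le n$ we have $g_t=O(1/\lambda)$, so $\hat v_t\to\hat v_0$ in probability as $\lambda\to\infty$. Lemma 4.2 then gives $\liminf_{\lambda\to\infty}P(\mathcal L)\ge1-C\pi$.

**A common step for (c)–(e).** Work on $\mathcal L$. For each $\varepsilon$, Eq. (10) holds with some fixed $\sigma$ and all later $T$. With Eq. (7), (P1) and (P2), this gives
$$\ell_T+\kappa A_T=\kappa\log T+o(\log T).\tag{13}$$
Fix $0<p<\min(\kappa,2)$. Let $\sigma$ be the last $t\le T$ with $R_t\ge t^p$, or $1$ if there is none. By (P3), $A_T-A_\sigma=O(1)$. Applying Eq. (13) at $\sigma$ and at $T$,
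$$\ell_T\ge\ell_\sigma+\kappa\log(T/\sigma)-o(\log T)\ge(p-o(1))\log T.$$
Eq. (13) and (P1) supply the matching upper bound. Therefore
$$\ell_T/\log T\to\min(\kappa,2),\qquad A_T/\log T\to(1-2/\kappa)_+.\tag{14}$$
In particular $h_t=O(t^{-\varepsilon})$ for some $\varepsilon>0$. The right side of Eq. (9), summed over $(2^j,2^{j+1}]$, is then $O(j2^{-j\varepsilon})$. These errors are summable, so
$$\ell_T-\kappa\log T+\kappa(u_T+A_T-m_T)\quad\text{has a finite limit.}\tag{15}$$

**Proof of (c).** By Eq. (14), (P3) and (P2), both $A_T$ and $m_T$ converge. It remains to show $u_T\to0$. Since $\ell$ is nondecreasing, Eq. (15) gives
$$u_T\le u_t+\log(T/t)+o(1)\quad\text{uniformly for }T/2\le t\le T.\tag{16}$$
For fixed $\varepsilon\in(0,\frac12)$, the minimum of $u_t$ over $[(1-\varepsilon)T,T]$ is $O(R_T/T^2)=o(1)$. So $\limsup u_T\le-\log(1-\varepsilon)$, and we let $\varepsilon\to0$.

**Proof of (d).** Summation by parts and (P1) give $A_T=\sum_{t\le T}2R_t/(Qt^3)+O(\log\log T)$. Now apply Eq. (14).

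**Proof of (e).** Put $y_t=R_t/(t+1)^2$ and $G_t=\exp(\frac c2\tau_t-2M_t)$. By Eqs. (14), (15) and (P2), a.s. on $\mathcal L$,
$$\tau_T=o(\log T),\qquad G_T\,y_T\exp(2u_T)\to\zeta\in(0,\infty).\tag{17}$$

Interpolate $v^*$ by independent Brownian bridges. This extends $M$ to a continuous martingale, and extends $\tau$ and $G$ with it. By (P1), the oscillation of $\log G$ on $[t-1,t]$ tends to zero a.s. On an enlarged space, $M_t=-B_{\tau_t}$ for a standard Brownian motion $B$.

Lamperti's relation [2, Ch. XI] states that, for $\mu\ge0$,
$$\exp(2B_x+2\mu x)=Z\Big(\int_0^x\exp(2B_{x'}+2\mu x')\,dx'\Big),$$
where $Z$ is a squared Bessel process of dimension $2+2\mu$ started at $1$. Taking $\mu=c/4$, we get $G_T=Z(I_T)$ with $I_T=\int_0^TG\,d\tau$.

We now compute the clock $I_T$. We have
$$\tfrac{cQ}4(\tau_{t+1}-\tau_t)=\tfrac{|z_t|^2}{(t+1)^2}=y_t-y_{t-1}+\tfrac{2t+1}{(t+1)^2}\,y_{t-1}.$$
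Hence
$$\frac{cQ}4\sum_{t=1}^TG_t(\tau_{t+1}-\tau_t)=G_Ty_T-\sum_{t=1}^Ty_{t-1}G_{t-1}\Big(\frac{G_t}{G_{t-1}}-1\Big)+\sum_{t=1}^T\frac{2t+1}{(t+1)^2}G_ty_{t-1}.$$
On $\mathcal L$, the three terms on the right behave as follows.

- The first is bounded, by Eq. (17).
- In the second, $y_{t-1}G_{t-1}$ is predictable and bounded along the path. The ratio $G_t/G_{t-1}$ is conditionally lognormal, and $\tau_t-\tau_{t-1}\to0$. So $G_t/G_{t-1}-1$ has conditional mean and variance $O(\tau_t-\tau_{t-1})$. By the martingale strong law, the sum is $O(1+\tau_T)=o(\log T)$.
- In the third, $G_ty_{t-1}\sim\zeta\exp(-2u_{t-1})$, and $\sum_{t\le T}(1-\exp(-2u_{t-1}))/t\le c\tau_T/2=o(\log T)$. So the sum is asymptotic to $2\zeta\log T$.

Thus $I_T\sim\omega\log T$, where $\omega=8\zeta/(cQ)$.

By scaling, $Z(n\,\cdot)/n$ converges in law, locally uniformly, to the squared Bessel process $Z^0$ of the same dimension started at $0$. By the Markov property, the same limit holds conditionally on any initial segment of $Z$. The convergence is therefore mixing in Rényi's sense [3]. That is, it holds jointly with any fixed random variable, of which $Z^0$ is independent. We apply this with $\omega\mathbf 1_{\mathcal L}$. Conditionally on $\mathcal L$, we obtain
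$$\frac{G_T}{\omega\log T}\xrightarrow{d}\frac{Z^0(\omega)}\omega\overset{d}{=}\chi^2_{2+c/2},\qquad\max_{T/2\le t\le T}\Big|\log\frac{G_t}{G_T}\Big|\xrightarrow{P}0.$$
With Eq. (17), the first limit gives $y_T\to0$ in probability. The second gives Eq. (16) with an error that vanishes in probability. The argument of (c) then shows $u_T\to0$ in probability. So $\zeta/(y_T\,\omega\log T)$ has the same chi-square limit. Substituting $y_T\sim c\,\mathrm{MSE}_T/T$ completes the proof. ∎

### 4.2 Smoothing with Decay

One might hope that forgetting old residuals lets the method recover. Let $\gamma<1$, and put
$$\delta=c(1-1/\kappa),\qquad\rho=\sqrt\gamma,\qquad Y_t=(1+|z_t|^2)^{1/2},\qquad D_t=\sum_{i=0}^t\rho^{t-i}N_i.$$
Then $D_t\ge1$ and $D_{t+1}=\rho D_t+N_{t+1}$. For every $k\ge1$, we have $\sup_tED_t^k<\infty$ and $E_tD_{t+1}^k\le CD_t^k$. All constants in this subsection are deterministic.

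**LEMMA 4.4.** *For every real $p$ there are $C$ and $k\ge1$ such that*
$$\Big|E_tY_{t+1}^p-Y_t^p-\frac{pq}2(p-2+\delta)Y_t^{p-2}\Big|\le CD_t^kY_t^{p-3}.$$

PROOF. The counts $a_t$ are bounded, and $b_{s,t}\ge2\beta+\theta|z_t+e_t^s|^2$ for $t\ge1$. Hence $g_{t+1}\le C\min(1,\nu_t^2/Y_t^2)$, and so $g_{t+1}Y_t\le C\nu_t$. For $\Delta=z_{t+1}-z_t$, Eq. (4) gives
$$|\Delta|\le N_{t+1}+C\nu_t\le CD_{t+1},\qquad\Delta=\xi_{t+1}-g_{t+1}z_t+O(D_{t+1}^3/Y_t^2).\tag{18}$$
In particular $\Delta=\xi_{t+1}+O(D_{t+1}^3/Y_t)$.

Set $z_i=z_0$ and $e_i^s=0$ for $i\le0$. The triangle inequality in the sequence space with weights $(1-\gamma)\gamma^j$, followed by Eq. (18), gives
$$\Big|\sqrt{(1-\gamma)b_{s,t}/\theta}-|z_t|\Big|\le C+\sum_{j\ge0}\rho^j|z_{t-j}+e_{t-j}^s-z_t|\le CD_t.$$
Also $a_t=2\alpha-2+c/(1-\gamma)+O(\gamma^t)$, and $\gamma^tY_t\le CD_t$ by Eq. (4). When $Y_t/D_t$ exceeds a large constant, these estimates and Eq. (3) give
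$$g_{t+1}|z_t|^2=\frac Q{2\kappa}+O(D_t^3/Y_t).\tag{19}$$
Otherwise Eq. (19) holds because its left side is $O(D_t^2)$.

Expand $f(z)=(1+|z|^2)^{p/2}$ to second order at $z_t$. Along the step, $(1+|z|^2)^{1/2}$ changes by a factor of at most $1+|\Delta|$. So the remainder has conditional mean $O(D_t^kY_t^{p-3})$ for some $k$. Up to errors of the same form, Eqs. (18) and (19) show that the linear and quadratic terms have conditional means
$$-\frac{pQ}{2\kappa}Y_t^{p-2}\qquad\text{and}\qquad\frac{pq}2(c+p-2)Y_t^{p-2}.$$
Their sum is the stated drift. ∎

This is the drift of a Bessel process of dimension $\delta$. Because the weights have memory and the noise is unbounded, we need one more lemma to control the time spent near zero.

**LEMMA 4.5.** *Let $r\ge0$ and $r>-\delta$. Suppose $T^{-1}\sum_{t\le T}EY_t^r$ is bounded along a sequence $T\to\infty$. Then along that sequence, $T^{-1}\sum_{t\le T}P(Y_t\le H)\to0$ for every $H$.*

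PROOF. Choose $p>0$ with $2-\delta<p<r+2$. Let $k$ serve in Lemma 4.4 for both exponents $p$ and $2p-6$. For a large $K\ge H$, define
$$U_t=\big(Y_t^p-D_t^{6k}Y_t^{p-3}-K^p\big)_+.$$

*Step 1: $U$ is a submartingale.* Only the case $U_t>0$ needs proof. There $Y_t>K$ and $D_t^k<Y_t^{1/2}$. For $K$ large, Lemma 4.4 gives
$$E_tY_{t+1}^p\ge Y_t^p+dY_t^{p-2},\qquad E_tY_{t+1}^{2p-6}\le\rho^{-2}Y_t^{2p-6},$$
where $d=pq(p-2+\delta)/4>0$. By convexity, $D_{t+1}^{6k}\le\rho D_t^{6k}+CN_{t+1}^{6k}$. Cauchy–Schwarz then gives
$$E_t\big[D_{t+1}^{6k}Y_{t+1}^{p-3}\big]\le(D_t^{6k}+C)Y_t^{p-3}.$$
For $K\ge C/d$, it follows that $E_tU_{t+1}\ge U_t$.

*Step 2: $U$ can leave zero.* We claim there are $j$ and $\pi>0$ such that $P(U_{t+j}\ge1\mid\mathcal F_t)\ge\pi$ on $\mathcal H_t=\{Y_t\le H,\ D_t\le H\}$.

Choose $H'$ with $P(N_i\le H'\mid\mathcal F_{i-1})\ge1/2$ for all $i$. Consider the event
$$\nu_{t+1}\le H',\qquad j^2\le|\xi_{t+1}|\le j^2+1,\qquad N_i\le H'\ \text{ for }t+2\le i\le t+j.$$
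By (A1), its conditional probability has a positive lower bound that does not depend on $t$. On this event and $\mathcal H_t$, Eq. (4) and the boundedness of $g$ give $|z_{t+1}|\ge j^2/C-C$. By Eq. (18), each later step moves $z$ by at most $CH'$. Meanwhile $D_{t+j}\le C+\rho^{j-1}(j^2+1)$. So $U_{t+j}\ge1$ once $j$ is large.

*Step 3: truncation.* For $\Lambda\ge1$ put
$$\varphi(u)=\Lambda\log(1+u/\Lambda),\qquad\psi_t=\frac{(U_{t+1}-U_t)^2}{\Lambda+U_t}.$$
The inequality $\log x\ge1-1/x$ gives
$$\varphi(U_{t+1})-\varphi(U_t)\ge\frac{\Lambda(U_{t+1}-U_t)}{\Lambda+U_t}-\psi_t.$$
So $V_t=\varphi(U_t)+\sum_{i<t}\psi_i$ is a nonnegative submartingale. Since $U_t=0$ on $\mathcal H_t$, Step 2 gives $E[V_{t+j}-V_t]\ge\pi\log2\cdot P(\mathcal H_t)$. Summing over $t$, and bounding $E\varphi(U_T)$ by Jensen's inequality and Eq. (5),
$$\pi\log2\sum_{t\le T-j}P(\mathcal H_t)\le jEV_T\le O(\Lambda\log T)+j\sum_{t<T}E\psi_t.\tag{20}$$

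Choose $\varepsilon\in(0,1)$ with $p-2+p\varepsilon<r$, and let $C'$ be a large constant. There are two cases.

- If $Y_t\ge C'D_{t+1}^{3k}$, then $U_t\ge Y_t^p/2$ and $|U_{t+1}-U_t|\le CD_{t+1}Y_t^{p-1}$. Since $\Lambda+U_t\ge\Lambda^\varepsilon U_t^{1-\varepsilon}$, we get $\psi_t\le C\Lambda^{-\varepsilon}D_{t+1}^2Y_t^{p-2+p\varepsilon}$.
- Otherwise $U_t$ and $U_{t+1}$ are at most $CD_{t+1}^{3kp}$, so $\psi_t\le CD_{t+1}^{6kp}/\Lambda$.

In both cases $\psi_t\le C\Lambda^{-\varepsilon}(Y_t^r+D_{t+1}^{k'})$, with $C$ and $k'$ independent of $\Lambda$. Divide Eq. (20) by $T$, let $T\to\infty$ along the sequence, and then let $\Lambda\to\infty$. The average of $P(\mathcal H_t)$ tends to zero. This holds for arbitrarily large $H$, and $P(D_t>H)\le C/H$, so the lemma follows. ∎

**THEOREM 4.6.** *Assume (A1), (A2) and $\gamma<1$.*

**(a)** *For $r>0$, the average $T^{-1}\sum_{t\le T}E|z_t|^r$ is bounded if $r<c(1/\kappa-1)$, and tends to infinity if $r>c(1/\kappa-1)$.*

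**(b)** *If $\kappa>1$, the processes $x\mapsto|z_{\lfloor nx\rfloor}|^2/(qn)$ converge in law to the squared Bessel process of dimension $c(1-1/\kappa)$ started at $0$. The ratio $\mathrm{MSE}_T/T$ converges in law to an a.s. positive limit, and*
$$E\,\mathrm{MSE}_T\sim\Big(1-\frac1\kappa\Big)\frac{qT}2.$$

**Proof of (a).** If $r<-\delta$, Lemma 4.4 with $p=r+2$ gives, for some $d>0$,
$$E_tY_{t+1}^p-Y_t^p\le-2dY_t^r+CD_t^kY_t^{r-1}\le-dY_t^r+CD_t^{k(r+1)}.$$
Take expectations and sum over $t$ to get the bound.

If $r>-\delta$ and the average were bounded along a subsequence, Lemma 4.5 would apply. The average of $EY_t^r$ would then have lower limit at least $H^r$ along that subsequence, for every $H$. This is a contradiction.

**Proof of (b).** Here $\delta>0$, so Lemma 4.5 applies with $r=0$. By Cauchy–Schwarz, $\sum_{t\le T}E[D_t^k/Y_t]=o(T)$. Lemma 4.4 with $p=2$ then gives
$$\sum_{t\le T}E\,\big|E_t|z_{t+1}|^2-|z_t|^2-q\delta\big|=o(T).\tag{21}$$
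So $E|z_T|^2\sim q\delta T$, which yields the formula for $E\,\mathrm{MSE}_T$.

Let $Z_n(x)=|z_{\lfloor nx\rfloor}|^2/(qn)$. The equation $dZ=\delta\,dx+2\sqrt{Z_+}\,dB$ is well posed [2], and $Z_n(0)\to0$. By the diffusion approximation theorem [4, Theorem 7.4.1], $Z_n$ converges to its solution from $0$ if the following hold on bounded intervals.

- **(C1)** The compensator of $Z_n$, minus $\delta x$, tends to zero uniformly in probability.
- **(C2)** The predictable quadratic variation of its martingale part, minus $4\int_0^xZ_n$, tends to zero uniformly in probability.
- **(C3)** The largest jumps of $Z_n$ and of its compensator tend to zero in $L^2$. The largest jump of the predictable quadratic variation tends to zero in $L^1$.

Eq. (21) gives (C1). By Eq. (18),
$$|z_{t+1}|^2-|z_t|^2=2z_t\cdot\xi_{t+1}+O(D_{t+1}^3),$$
which has conditional variance $4q|z_t|^2+O(D_t^6Y_t)$. By Eq. (5), $Y_t$ is $O(\sqrt t)$ in every $L^p$. So the discrepancy in (C2) has mean $O(n^{-1/2})$.

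Each jump of $Z_n$ or of its compensator has fourth moment $O(n^{-2})$. Each jump of the predictable quadratic variation has second moment $O(n^{-2})$. There are $O(n)$ jumps, so (C3) holds.

Finally, $\mathrm{MSE}_T/T$ converges in law to $\frac qc\int_0^1Z$, which is a.s. positive because $\delta>0$. ∎

## 5. EXAMPLES

The numbers below are consequences of the theorems. We report no experiments.

**The Effect of Smoothing Factor.** Without decay, the thresholds are $\theta\lambda q=2S$ and $\theta\lambda q=4S$. Take three exact sources. If $\theta\lambda q=5$, the MSE is a.s. bounded. If $\theta\lambda q=9$, it grows like $\sqrt T$ with positive probability, although the plain mean of the reports has no error at all. Adding sources raises the thresholds, while improving them does not.

**The Effect of Decay Factor.** At $\kappa=3/2$, the MSE without decay is a.s. $O(\sqrt T)$. At the same $\kappa$ with any $\gamma<1$, it has order $T$, with mean asymptotic to $qT/6$. So forgetting makes this failure more severe.

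**MAE and RMSE.** With decay, the two error measures behind the metrics of [1] have different thresholds. The expected MSE changes from bounded to divergent at $\kappa=c/(c+2)$, and the expected mean absolute error at $\kappa=c/(c+1)$. For a single object these values are $1/3$ and $1/2$.

These are long-run statements about random walks. They do not contradict the gains measured in [1] over one or two months of data.

## 6. RELATED WORK

The closest work is [1], which introduced the method. It observed experimentally that faster-changing truths call for a smaller smoothing factor. Zhao, Cheng and Ng [5] gave a single-pass method for categorical streams, and Yao et al. [6] combined truth discovery with time series prediction. Verma, Mohajer and Touri [7] analyze a loop in which reliabilities are learned from the method's own estimates. They prove convergence to an equilibrium set for independent binary statements, a setting with no lag. We know of no earlier stability threshold or divergence rate for smoothed truth discovery.

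Learning noise variances from residuals, with forgetting, is standard in adaptive filtering [8]. Student-$t$ filters [9] also respond weakly to large residuals. Donker van Heel et al. [10] give sufficient conditions for stability and bounded tracking error of gradient-based filters with a static learning rate, and show divergence in simulations. Here the gain depends on the whole error history, and we obtain results on both sides of each threshold.

Section 4.2 builds on Lamperti's theory of processes whose drift is inversely proportional to their position [11, 12]. Power Lyapunov functions, polynomial tails and Bessel limits are classical there; see [13]. The correction term in $U_t$ follows the idea of perturbed test functions [14]. What we add is the reduction of DynaTD to this setting, and the handling of its memory under general source errors.

Without decay, the error is a self-interacting process. Interactions through the occupation measure [15] and the center of mass [16] have been studied before. We have not seen the interaction through an inverse mean square, or the two transitions of Theorem 4.3, in that literature.

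## 7. CONCLUSIONS

Rating sources against a smoothed output turns the smoothing factor into a stability parameter. For Gaussian random walk truths, we located its thresholds and found how fast the error grows beyond them, with and without decay. Rating the sources before smoothing keeps all error moments bounded, although we make no claim that the resulting weights recover the true reliabilities. Three points remain open: the value of $P(\mathcal L)$, boundedness at exactly $\kappa=1$ without decay, and the borderline moment $r=c(1/\kappa-1)$ with decay.
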